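\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal error assessment from multiple Gaussian Markov chains with unknown mixing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicated batch means pools $m$ parallel Markov chains to reduce the underestimation of Monte Carlo error. We determine how far pooling can go when the mixing rate is unknown. We require guarantees over linear functions of stationary reversible Gaussian chains, consider procedures that see only the $p$-dimensional output, and let the run length grow with $m\ge2$ and $p$ fixed. Let $t_\alpha$ be Student's two-sided critical value on $m-1$ degrees of freedom, with $\alpha\le0.08$. A confidence region with uniform coverage $1-\alpha$ can exclude each false value beyond standardized distance $\delta$ with probability one half only if $\delta^2\gtrsim t_\alpha\sqrt p+t_\alpha^2$. Its false coverage exponent is at most $(m-1)/(m-1+t_\alpha^2)$ times that of the known-covariance ellipsoid. A batch means region calibrated by rotating the chains attains the first bound up to a universal constant and the second exactly, even with two chains in any dimension. It has exact finite-sample coverage for Gaussian output and is optimal at every distance among exact regions. For translation-invariant variance estimators with $p=1$, we also find the exact trade-off between mean squared error and worst-case underestimation. A mean-square consistent estimator can guarantee an expectation of half the Monte Carlo variance, and no more, whatever $m$ is.
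\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is routinely run as several independent chains, whose accuracy is judged from their own output. Variation within the chains is measured precisely, but misses movement that is slow relative to the run length. Variation between the chains registers such movement, but supplies only one observation per chain. We study the best that can be done by combining the two.

Let $F$ be the target distribution, let $h$ take values in $\real^p$, and let $\mu=\int h\,dF$. From $m$ independent stationary chains $\{X_{k,t}\}$ we record $Y_{k,t}=h(X_{k,t})$ for $t=1,\dots,n$. Write
\[
\hat\mu_k=\frac1n\sum_{t=1}^nY_{k,t},\qquad \hat\mu=\frac1m\sum_{k=1}^m\hat\mu_k,\qquad V_n=n\Var(\hat\mu_1),\qquad \Sigma=\lim_{n\to\infty}V_n .
\]
Output analysis seeks an estimate of the Monte Carlo variance $V_n/(mn)$ and a confidence region for $\mu$.

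Building on \citet{argon}, \citet{gupta} develop the multivariate replicated batch means (RBM) estimator. They prove that it is consistent and that, under positive correlation, it underestimates less than the average of the single-chain batch means estimators (ABM). They also show that the naive between-chain estimator is inconsistent. Their experiments leave a large gap. For a slowly mixing Gaussian Gibbs sampler, RBM raises the coverage of a nominal $95\%$ region from $0.367$ only to $0.602$. Later estimators \citep{agarwal,berg,banerjee} are also justified by letting $n\to\infty$ for a fixed chain.

It is known in time series analysis that such pointwise guarantees are not uniform \citep{potscher,muller}. Parallel chains do permit a uniform guarantee, since Hotelling's ellipsoid for the chain means is exact for Gaussian output. However, it requires $m>p$. For a scalar mean, \citet{ibragimov} and \citet{he} establish the optimality of Student's procedure for group or batch means under scale invariance or homogeneity restrictions. \citet{yap} studies optimal conservative variance estimators that are quadratic in the data. We know of no earlier result giving the cost of uniform coverage as a function of $m$, $p$ and $\alpha$ when within-chain information may be used freely.

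We determine this cost over a class of reversible Gaussian chains, as $n\to\infty$ and for $\alpha\le0.08$. The squared distance at which false values are excluded has the order it would have with $\Sigma$ known, except that the normal critical value is replaced by the \emph{univariate} Student critical value. We also find the best possible exponent of false coverage, and it does not depend on $p$. One region attains both bounds. It takes its metric from within the chains and its calibration from between them. For scalar point estimation, we give the exact limit on reducing underestimation.

Several of our tools are classical. Calibration by rotation belongs to the line of work of \citet{dempster}, \citet{lauter} and \citet{langsrud}. The conditional Neyman--Pearson argument follows \citet{lehmann}, and the lower bound for point estimation is a constrained risk inequality in the manner of \citet{brown}. Attaining the exact exponent requires a spherical counterpart of an inequality of \citet{szekely}, whose method we adapt.

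Section~\ref{sec:regions} defines the regions and states the results. Section~\ref{sec:examples} works through examples, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendices.

\section{Batch-means confidence regions}
\label{sec:regions}

Divide each chain into $a_n\ge2$ batches of size $b_n$, so that $n=a_nb_n$, and let $\bar Y_{k,l}$ be the batch means. Put $d=m-1$. The ABM and naive estimators are
\[
\hat\Sigma_A=\frac{b_n}{m(a_n-1)}\sum_{k,l}(\bar Y_{k,l}-\hat\mu_k)(\bar Y_{k,l}-\hat\mu_k)^T,\qquad
\hat\Sigma_N=\frac nd\sum_k(\hat\mu_k-\hat\mu)(\hat\mu_k-\hat\mu)^T,
\]
and the RBM estimator is their weighted average
\begin{equation}\label{eq:rbm}
\hat\Sigma_R=\frac{m(a_n-1)\hat\Sigma_A+d\,\hat\Sigma_N}{ma_n-1}.
\end{equation}
The following assumption is in force throughout.

\begin{ass}
The integers $m\ge2$ and $p\ge1$ and the level $0<\alpha\le0.08$ are fixed. The batch sizes are deterministic, and $a_n,b_n\to\infty$.
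\end{ass}

Let $z_\alpha$ and $t_\alpha$ be the $1-\alpha/2$ quantiles of the standard normal law and of Student's law on $d$ degrees of freedom. The restriction on $\alpha$ gives $t_\alpha^2\ge z_\alpha^2\ge3$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

Let $\G_p$ be the class of outputs $Y_t=\mu+HX_t$, where $H$ has rank $p$ and $X_t$ has finitely many independent coordinates. Each coordinate is a stationary Gaussian AR(1) chain with mean zero, variance one and coefficient $\lambda_j\in[0,1)$. These chains are reversible and geometrically ergodic, and their lag covariances are positive semidefinite. We call $(H,\lambda)$ a \emph{model}, leaving $\mu$ free.

A region $C_n$ is any jointly measurable, possibly randomized, set-valued function of the $Y_{k,t}$. A sequence of regions is \emph{honest} if
\[
\liminf_{n\to\infty}\,\inf_{\G_p}\Pr(\mu\in C_n)\ge1-\alpha,
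\]
and \emph{exact} if its coverage tends to $1-\alpha$ uniformly over $\G_p$. Regions with uniform coverage over any larger class are honest, so our lower bounds apply to them too.

We judge a sequence at a fixed model by its probability of covering false values,
\[
\beta(\delta)=\limsup_{n\to\infty}\ \sup\left\{{\Pr}_\mu(\mu_0\in C_n):\ mn(\mu-\mu_0)^T\Sigma^{-1}(\mu-\mu_0)\ge\delta^2\right\},\qquad\delta>0,
\]
where the supremum is over both $\mu$ and $\mu_0$. Its \emph{resolution} and \emph{exponent} are
\[
\Delta=\inf\{\delta^2:\beta(\delta)\le1/2\},\qquad
\mathcal E=\liminf_{\delta\to\infty}\frac{-2\log\beta(\delta)}{\delta^2}.
\]
Small $\Delta$ and large $\mathcal E$ are desirable. We impose no invariance on the regions, and they may be tailored to the model at which they are judged.

\subsection{Rotation-calibrated batch-means region}

For a candidate value $\mu_0$, let $M$ be the $m\times p$ matrix with rows $\sqrt n(\hat\mu_k-\mu_0)^T$, and put $G(\mu_0)=M\hat\Sigma_A^{-1}M^T$. With $\iota=m^{-1/2}(1,\dots,1)^T$, the usual Wald statistic is
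\[
\iota^TG(\mu_0)\iota=mn(\hat\mu-\mu_0)^T\hat\Sigma_A^{-1}(\hat\mu-\mu_0).
\]
Let $U$ be uniform on the unit sphere of $\real^m$. For a fixed matrix $G$, let $\psi(G)$ be the $1-\alpha$ quantile of $U^TGU$. The \emph{rotation region} is
\[
C_n^\circ=\left\{\mu_0:\ \iota^TG(\mu_0)\iota\le\psi(G(\mu_0))\right\},
\]
with $C_n^\circ=\real^p$ if $\hat\Sigma_A$ is singular. Multiplying $\hat\Sigma_A$ by a positive number leaves the region unchanged. For $p=1$ it is Student's interval for the chain means.

\begin{theorem}\label{thm:coverage}
\begin{enumerate}
\item[(a)] Suppose the $m$ output sequences are independent copies of a nondegenerate Gaussian vector with $\E Y_{k,t}=\mu$. If $m(a_n-1)\ge p$, then $\Pr(\mu\in C_n^\circ)=1-\alpha$.
\item[(b)] Let the independent chains be arbitrary, and let their law vary with $n$. Suppose that $\sqrt n(\hat\mu_k-\mu)\to N_p(0,V)$ in law for each $k$ and $\hat\Sigma_A\to S$ in probability, for constant positive definite $V$ and $S$. Then $\Pr(\mu\in C_n^\circ)\to1-\alpha$, whether or not $S=V$.
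\item[(c)] If $\hat\Sigma_A$ is invertible, every $\mu_0\in C_n^\circ$ satisfies
\begin{equation}\label{eq:ellipsoid}
mn(\hat\mu-\mu_0)^T\hat\Sigma_A^{-1}(\hat\mu-\mu_0)\le t_\alpha^2\,\tr(\hat\Sigma_A^{-1}\hat\Sigma_N).
\end{equation}
\end{enumerate}
\end{theorem}

In particular, \eqref{eq:ellipsoid} is an honest ellipsoid in closed form.

\subsection{Other multiple chain regions}

With $\Sigma$ known, the chi-square ellipsoid has $\beta(\delta)=\Pr\{\chi_p^2(\delta^2)\le\chi^2_{1-\alpha,p}\}$, where $\chi_p^2(\delta^2)$ is noncentral. Thus $\mathcal E=1$ and $\Delta\asymp z_\alpha\sqrt p+z_\alpha^2$, the familiar signal detection rate \citep[see][]{baraud}. Substituting a translation-invariant estimator that is consistent at the model, such as RBM or its lugsail version, leaves $\beta$ unchanged.

Hotelling's ellipsoid uses $\hat\Sigma_N$ alone and exists for $m>p$. Let $\gamma_p$ be the $\alpha$ quantile of $\mathrm{Beta}((m-p)/2,p/2)$. The ellipsoid covers a value at standardized distance $|\nu|$ with probability $\Pr\{|y|^2\ge\gamma_p(|x|^2+|y|^2)\}$, for independent $x\sim N_p(\nu,I)$ and $y\sim N_{m-p}(0,I)$. This cone lies at distance $\sqrt{\gamma_p}\,|\nu|$ from $(\nu,0)$, so the exponent is $\gamma_p$. It decreases with $p$.

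\subsection{Main results}

Write $\beta^\circ$, $\Delta^\circ$ and $\mathcal E^\circ$ for the quantities belonging to the rotation region. Our first result gives the order of the best resolution jointly in $m$, $p$ and $\alpha$.

\begin{theorem}\label{thm:resolution}
There are universal constants $c_1,c_2>0$ such that, at every model, every honest sequence satisfies
\[
\Delta\ge c_1\left(t_\alpha\sqrt p+t_\alpha^2\right),\qquad\text{while}\qquad
\Delta^\circ\le c_2\left(t_\alpha\sqrt p+t_\alpha^2\right).
\]
\end{theorem}

Since $t_\alpha^2\asymp d(\alpha^{-2/d}-1)$ by Lemma~\ref{lem:student}, honesty costs a bounded factor in resolution precisely when $\log(1/\alpha)/m$ is bounded. The dimension does not enter this condition.

For the exponent, the two bounds agree exactly. Let $B\sim\mathrm{Beta}(d/2,1/2)$.

\begin{theorem}\label{thm:exponent}
If a sequence of regions has exponent $\mathcal E$ at some model, then
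\begin{equation}\label{eq:tradeoff}
\limsup_{n\to\infty}\,\inf_{\G_p}\Pr(\mu\in C_n)\le\Pr(B\ge\mathcal E).
\end{equation}
At every model and in every dimension, every honest sequence satisfies
\[
\mathcal E\le\mathcal E^\circ=\frac{m-1}{m-1+t_\alpha^2}.
\]
\end{theorem}

\begin{remark}
Take $\mathcal E=1$ in \eqref{eq:tradeoff}. If a translation-invariant estimator is consistent at even one model, the worst-case coverage of its chi-square ellipsoid tends to zero. No such refinement of RBM can close the coverage gap uniformly.
\end{remark}

Among exact regions, the whole false coverage curve can be minimized at once.

\begin{theorem}\label{thm:exact}
At every model, every exact sequence satisfies $\beta(\delta)\ge\beta^\circ(\delta)$ for all $\delta>0$.
\end{theorem}

We turn to point estimation, with $p=1$. For $0<\kappa\le1$, say that estimators $\hat\sigma_n^2$ \emph{guarantee the fraction} $\kappa$ if
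\[
\E\,\hat\sigma_n^2\ge\kappa V_n\qquad\text{for every $n$ and every member of }\G_1 .
\]
The naive estimator guarantees $\kappa=1$ and has limiting relative mean squared error $2/d$. For RBM, \eqref{eq:rbm} gives $\E\hat\Sigma_R/V_n\ge d/(ma_n-1)$, with equality in the limit as all $\lambda_j\to1$. Thus RBM guarantees no positive fraction. Define
\[
\mathcal R_m(\kappa)=\max_{0\le u\le1}\ \{\kappa(1+u)-1\}_+^2\,(1-u^2)^{(m-1)/2}.
\]

\begin{theorem}\label{thm:point}
Let $p=1$. If translation-invariant estimators guarantee the fraction $\kappa$, then at every model
\[
\liminf_{n\to\infty}\E\left(\hat\sigma_n^2/\Sigma-1\right)^2\ge\mathcal R_m(\kappa).
\]
There is a nonnegative translation-invariant sequence that guarantees $\kappa$ and whose relative mean squared error converges to $\mathcal R_m(\kappa)$ at every model.
\end{theorem}

\begin{remark}
The bound vanishes exactly when $\kappa\le1/2$, for every $m$. Removing underestimation altogether costs
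\[
\mathcal R_m(1)=\frac2{m-1}\left(\frac{m-1}{m+1}\right)^{(m+1)/2},
\]
which improves on the naive estimator by a factor tending to $e$ as $m$ grows. The attaining estimator can greatly overestimate on slow chains, and we use it only to show that the bound is sharp.
\end{remark}

\section{Examples}
\label{sec:examples}

Our numerical values use $\alpha=0.05$ and are calculated from formulas. Simulation results are quoted from \citet{gupta}.

\subsection{Bivariate normal Gibbs sampler}

The coverages $0.367$ and $0.602$ in the introduction come from five stationary runs of length $500$, with target correlation $0.999$. The output of this sampler is Gaussian. By Theorem~\ref{thm:coverage}(a), the rotation region has coverage exactly $0.95$ for every deterministic batch size with $a_n\ge2$. Hotelling's ellipsoid is also exact. With five chains, the exponents at any model compare as follows.
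\begin{center}
\begin{tabular}{l|ccccc}
$p$ & 1 & 2 & 3 & 4 & $\ge5$\\ \hline
Hotelling & 0.342 & 0.136 & 0.034 & 0.001 & undefined\\
Rotation (optimal) & 0.342 & 0.342 & 0.342 & 0.342 & 0.342
\end{tabular}
\end{center}

\subsection{A faint slow component}

The lower bounds come from chains that appear to mix well. Let $Y_t=\mu+\epsilon_t+\sqrt{\theta/n}\,\xi_t$, where $\epsilon$ is standard Gaussian white noise and $\xi$ is an independent standardized Gaussian AR(1) chain with coefficient $1-1/n$. Every autocorrelation at a nonzero lag is $O(1/n)$. Also $\Sigma\to1+2\theta$, so the true effective sample size is proportional to $mn$.

The slow term contributes at most $\theta/a_n$ to the variance of $\sqrt{b_n}\,\bar Y_{k,l}$. Hence $\hat\Sigma_R\to1$ in probability, whereas $V_n\to1+2\theta/e$. For $\theta=10$, the coverage of the RBM interval tends to about $0.50$ for every $m$.

\subsection{Two chains}

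For $m=2$, the variable $U^TGU-\tr(G)/2$ is half the eigenvalue gap of $G$ times the cosine of a uniform angle. Put $v=(\hat\mu_1-\hat\mu_2)/2$ and $\|x\|^2=x^T\hat\Sigma_A^{-1}x$. Solving the defining inequality gives
\[
C_n^\circ=\left\{\mu_0:\ \min_\pm\|\mu_0-\hat\mu\pm\cot(\pi\alpha)v\|\le\|v\|/\sin(\pi\alpha)\right\}.
\]
The optimal exact region is therefore a union of two ellipsoids, displaced along the line through the two chain means.

\section{Discussion}
\label{sec:discussion}

RBM gives the between-chain variation a weight that vanishes as the run grows. Under a uniform coverage requirement, that variation must continue to calibrate the region. Within-chain variation remains useful as a metric, and this removes the need to have more chains than dimensions.

Finite-sample exactness relies on Gaussian output with the correct mean. It does not protect against initialization bias or a mode that every chain misses. The lower bounds concern procedures that see only $h(X_{k,t})$, and knowledge of the kernel or the full state may allow more. Our limits take $n\to\infty$ first, so they do not say how long a run is needed in high dimensions.

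The sharp constant in Theorem~\ref{thm:resolution} remains open. We have also not determined the least expected volume of an honest region, or treated sequential stopping.

\appendix

\section{Preliminaries}

Throughout, $Z$ is an $m\times p$ matrix of independent standard normal variables. Note that $1-U_1^2$ has the law of $B$, and that $\Pr\{B\le d/(d+t_\alpha^2)\}=\alpha$.

\begin{lemma}\label{lem:sphere}
If $3/(m+2)\le c<1$, $\ell_j\ge0$ and $\sum_j\ell_j=1$, then
\[
\Pr\Big(\sum_{j=1}^m\ell_jU_j^2>c\Big)\le\Pr(U_1^2>c).
\]
\end{lemma}

\begin{proof}
Let $\ell_1$ be the largest weight. If $c\ge1/2$, the event on the left forces $\ell_1>1/2$ and
\[
c<\ell_1U_1^2+(1-\ell_1)(1-U_1^2)=\tfrac12+(2\ell_1-1)(U_1^2-\tfrac12),
\]
so $U_1^2>c$. We may therefore assume $c<1/2$, which implies $m\ge5$.

Put $w_j=\ell_j-c$. The probability on the left is $\Pi=\Pr(\sum_jw_j\Gamma_j>0)$, where the $\Gamma_j$ are independent gamma variables of shape $1/2$. It is continuous in $\ell$ because $\sum_jw_j<0$, so the $w_j$ never all vanish. It suffices to show that moving the weight $\ell_2$ gradually to $\ell_1$ does not decrease $\Pi$, since we can then repeat this for the other weights. By continuity we may assume $w_3,\dots,w_m\ne0$. All $w_j$ are then nonzero except at finitely many points of the transfer.

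Away from those points, the characteristic function $\varphi(s)=\prod_j(1-isw_j)^{-1/2}$ is $O(|s|^{-5/2})$, locally uniformly in $w$. Differentiating the inversion formula $\Pi=\frac12+\pi^{-1}\int_0^\infty s^{-1}\operatorname{Im}\varphi(s)\,ds$ gives
\[
\frac{\partial\Pi}{\partial w_1}-\frac{\partial\Pi}{\partial w_2}
=\frac{w_1-w_2}{4\pi}\int_{\real}\frac{is\,\varphi(s)\,ds}{(1-isw_1)(1-isw_2)}
=-\frac{w_1-w_2}{2}\,g'(0).
\]
Here $g$ is the continuously differentiable density of $\sum_jw_j\Gamma_j'$, where the independent $\Gamma_j'$ have shapes $\theta_1=\theta_2=3/2$ and $\theta_j=1/2$ otherwise. We must show $g'(0)\le0$.

Linear combinations of independent gamma variables are self-decomposable, and every self-decomposable law on $\real$ is unimodal \citep{yamazato}. So it suffices to show that a mode $x_0$ of $g$ is nonpositive. Let $g_j$ be the density obtained by adding $w_j$ times an independent standard exponential variable. Comparing Fourier transforms gives
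\[
xg(x)=\sum_j\theta_jw_jg_j(x),\qquad w_jg_j'=g-g_j .
\]
Differentiating the first identity yields $g+xg'=\sum_j\theta_j(g-g_j)$. At the mode, $g'(x_0)=0$ and $g_j(x_0)\le g(x_0)$. Hence the numbers $q_j=\theta_j\{1-g_j(x_0)/g(x_0)\}$ are nonnegative and sum to one. Since $w_j\ge-c$, the first identity gives
\[
x_0=\sum_j\theta_jw_j-\sum_jq_jw_j
\le\frac12+\ell_1+\ell_2-\Big(\frac m2+2\Big)c+c
\le\frac{3-(m+2)c}{2}\le0. \qedhere
\]
\end{proof}

For $c=t_\alpha^2/(d+t_\alpha^2)$, the condition of Lemma~\ref{lem:sphere} is exactly $t_\alpha^2\ge3$. The same threshold appears in the result of \citet{bakirov} on Student's test with unequal variances. For every $G\succeq0$ we obtain
\begin{equation}\label{eq:psi}
\psi(G)\le\frac{t_\alpha^2}{d+t_\alpha^2}\,\tr\,G .
\end{equation}

\begin{lemma}\label{lem:student}
For $0\le x\le1$, we have $2^{-d}x^{d/2}\le\Pr(B\le x)\le x^{d/2}$. With $L=\log(1/\alpha)$ and $\tau^2=d(\alpha^{-2/d}-1)$,
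\[
L\lesssim t_\alpha^2,\qquad t_\alpha\le\tau\lesssim t_\alpha,\qquad t_{\alpha/2}\lesssim t_\alpha,\qquad \tau^2\le2L\alpha^{-2/d}.
\]
\end{lemma}

\begin{proof}
We have
\[
\Pr(B\le x)=x^{d/2}\,\frac{\int_0^1s^{d/2-1}(1-xs)^{-1/2}\,ds}{\int_0^1s^{d/2-1}(1-s)^{-1/2}\,ds}.
\]
The ratio is at most one and at least $2/(\pi d)\ge2^{-d}$. Hence $\alpha^{-2/d}/4\le1+t_\alpha^2/d\le\alpha^{-2/d}$, and $t_\alpha\le\tau$. The normal tail gives $L\lesssim z_\alpha^2\le t_\alpha^2$, and $e^x-1\le xe^x$ gives the last claim. If $\alpha^{-2/d}\ge8$, then $t_\alpha^2\ge\tau^2/8$. Otherwise $\tau^2\le16L\lesssim t_\alpha^2$. Finally, $t_{\alpha/2}^2\le d(4^{1/d}\alpha^{-2/d}-1)\le4\tau^2+3$.
\end{proof}

Fix a model. Its spectral density $f(\omega)=H\,\mathrm{diag}\{(1-\lambda_j^2)/|1-\lambda_je^{i\omega}|^2\}H^T$ is continuous and positive definite. Also $f(0)=\Sigma$ and $V_n=\Sigma+O(1/n)$. The next lemma reduces any sequence of regions to a single acceptance function.

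\begin{lemma}\label{lem:reduction}
For any sequence $C_n$, every subsequence has a further subsequence and a measurable $\phi:\real^{m\times p}\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\Theta\succeq0$, the number $\E\phi(Z(I+\Theta)^{1/2})$ is the limit along that subsequence of coverage probabilities of $C_n$ at members of $\G_p$.
\item[(ii)] For every $\nu\ne0$, $\E\phi(\iota\nu^T+Z)\le\beta(|\nu|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stack the output of chain $k$ as $Y_k\in\real^{np}$, with covariance $\Omega$, and let $J=\mathbf 1_n\otimes I_p$. Put $S_n=n(J^T\Omega^{-1}J)^{-1}$ and $\tilde\mu_k=n^{-1}S_nJ^T\Omega^{-1}Y_k$. Then $\tilde\mu_k\sim N_p(\mu,S_n/n)$ is independent of the residual $Y_k-J\tilde\mu_k$, whose law is free of $\mu$.

We first recall why $S_n\to\Sigma$. The Gauss--Markov theorem gives $S_n\preceq V_n$. Conversely, apply Parseval's identity to $v^T\Omega^{-1}v=\sup_x(2x^Tv-x^T\Omega x)$ and maximize at each frequency. For $v$ in the range of $J$, this gives
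\[
S_n^{-1}\preceq\frac1{2\pi n}\int_{-\pi}^{\pi}\Big|\sum_{t=1}^ne^{it\omega}\Big|^2f(\omega)^{-1}\,d\omega .
\]
The right side tends to $\Sigma^{-1}$ by Fej\'er's theorem.

Let $X$ have rows $\sqrt n\,\tilde\mu_k^TS_n^{-1/2}$. Define $\phi_n(X)=\Pr(0\in C_n\mid X)$ by integrating out the residuals and any randomization. Pass to a subsequence along which $\phi_n\to\phi$ in the weak-$*$ topology of $L^\infty(\real^{m\times p})$. When $\mu=\Sigma^{1/2}\nu/\sqrt{mn}$, the law of $X$ tends in total variation to that of $\iota\nu^T+Z$. This proves (ii).

For (i), take $\mu=0$ and replace the output by
\begin{equation}\label{eq:slow}
Y_{k,t}+n^{-1/2}S_n^{1/2}\Theta^{1/2}\xi_{k,t},
\end{equation}
where $\xi_k$ consists of $p$ further independent AR(1) coordinates with coefficient $\rho<1$. This output belongs to $\G_p$. For fixed $n$, as $\rho\to1$, its covariance tends to the nonsingular covariance obtained when $\xi_{k,t}$ is constant in $t$. The laws therefore converge in total variation, and we choose $\rho$ so that the distance is at most $1/n$. A constant $\xi_k$ leaves the residuals unchanged and makes the rows of $X$ independent $N_p(0,I+\Theta)$. Thus the coverage is within $1/n$ of $\E\phi_n(Z(I+\Theta)^{1/2})$.
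\end{proof}

Finally, at every model,
\begin{equation}\label{eq:bm}
\E\|\hat\Sigma_A-\Sigma\|_F^2=O(a_n^{-1}+b_n^{-2}),
\end{equation}
and this also holds for a single chain. Indeed, $\E\hat\Sigma_A=(a_nV_{b_n}-V_n)/(a_n-1)=\Sigma+O(1/b_n)$. Moreover, each $v^T\hat\Sigma_Av$ equals $x^TPx/r$, where $P$ is a projection of rank $r=m(a_n-1)$ and $x$ is centered Gaussian with covariance at most $(\sup_\omega v^Tf(\omega)v)I$. Its variance is therefore $O(1/r)$.

\section{Proofs of the main results}

\subsection{Coverage of the rotation region}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
(a) The $m(a_n-1)$ within-chain contrasts of the batch means have a joint density, so $\hat\Sigma_A$ is almost surely invertible. Let $O$ be an independent uniformly distributed orthogonal $m\times m$ matrix. Replace $Y_{k,t}-\mu$ by $\sum_jO_{kj}(Y_{j,t}-\mu)$. This preserves the law of the output and the value of $\hat\Sigma_A$. It sends $G=G(\mu)$ to $OGO^T$, and so preserves $\psi(G)$. Hence
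\[
\Pr(\mu\in C_n^\circ)=\Pr\{U^TGU\le\psi(G)\},
\]
where $U=O^T\iota$ is independent of $G$.

Given the within-chain contrasts, $M$ has a density, so $G_{12}\ne0$ almost surely. Then $u^TGu$ is a nonconstant analytic function on the sphere, and $U^TGU$ has no atoms given $G$. The probability is therefore $1-\alpha$, and equality in the defining inequality has probability zero.

(b) The map $\psi$ is $1$-Lipschitz in operator norm. Thus $\iota^TG\iota-\psi(G)$ converges in law to the same expression with $G=ZV^{1/2}S^{-1}V^{1/2}Z^T$. By the rotation argument, the limit is nonpositive with probability $1-\alpha$ and has no atom at zero.

(c) Combine \eqref{eq:psi} with $\tr\,G=\iota^TG\iota+d\,\tr(\hat\Sigma_A^{-1}\hat\Sigma_N)$.
\end{proof}

Put $\phi^\circ(X)=1\{|X^T\iota|^2\le\psi(XX^T)\}$. We claim that
\begin{equation}\label{eq:limit}
\beta^\circ(\delta)=\sup_{|\nu|\ge\delta}\E\phi^\circ(\iota\nu^T+Z).
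\end{equation}
With $\nu=\sqrt{mn}\,\Sigma^{-1/2}(\mu-\mu_0)$, we have $M\Sigma^{-1/2}=\iota\nu^T+Z_n$. The law of $(Z_n,\hat\Sigma_A)$ is free of $\mu$ and $\mu_0$, and tends to that of $(Z,\Sigma)$ by \eqref{eq:bm}. The rotation argument shows that $\{|X^T\iota|^2=\psi(XX^T)\}$ is Lebesgue null. So if $\nu_n\to\nu$, the probability of covering $\mu_0$ tends to $\E\phi^\circ(\iota\nu^T+Z)$. If $|\nu_n|\to\infty$, it tends to zero, because the left side of \eqref{eq:ellipsoid} diverges and the right side is tight. Every sequence $\nu_n$ has a subsequence of one of these two kinds, which proves \eqref{eq:limit}.

In analysing $\phi^\circ$, we choose a basis of $\real^m$ beginning with $\iota$. Then $X=\iota\nu^T+Z$ has first row $x^T$, with $x\sim N_p(\nu,I)$. Its other rows form an independent standard Gaussian $d\times p$ matrix $W$.

\subsection{Optimal resolution}

\begin{proof}[Proof of Theorem~\ref{thm:resolution}]
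\emph{Lower bound.} Suppose $\beta(\delta)\le1/2$, and take $\phi$ from Lemma~\ref{lem:reduction}. Put $\bar\phi=1-\phi$. Honesty gives $\E\bar\phi(Z(I+\Theta)^{1/2})\le\alpha$ for every $\Theta\succeq0$.

For $y\in\real^m$, let $P_y$ be the law of $y\zeta^T+Z$, where $\zeta\sim N_p(0,I/p)$ is independent of $Z$. Under $P_y$ the columns are independent $N_m(0,I+yy^T/p)$. Put $D(r)=r^4/(p+r^2)$. This function is increasing, and $D(sr)\le s^4D(r)$ for $s\ge1$. For a unit vector $u$, the formula for Gaussian relative entropy gives
\begin{align*}
\KL(P_{r\iota}\|P_{ru})&=\tfrac12D(r)\{1-(u^T\iota)^2\},\\
\KL(P_{r\iota}\|P_0)&=\tfrac p2\{r^2/p-\log(1+r^2/p)\}\le\tfrac12D(r).
\end{align*}
We use the Chernoff bound $\Pr(\chi_k^2\le sk)\le(se^{1-s})^{k/2}$ for $s<1$. If $r\ge10\delta$, then Lemma~\ref{lem:reduction}(ii) gives $P_{r\iota}\bar\phi\ge\frac12\Pr(|\zeta|^2\ge0.01)\ge0.4$. For any law $P$, the data processing inequality then gives $\KL(P_{r\iota}\|P)\ge0.4\log(1/P\bar\phi)-\log2$. Thus
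\begin{equation}\label{eq:change}
P\bar\phi\ge\tfrac16\exp\{-2.5\,\KL(P_{r\iota}\|P)\},\qquad r\ge10\delta .
\end{equation}
Taking $P=P_0$ yields $1.25D(10\delta)\ge L-\log6\ge L/4$. Therefore
\begin{equation}\label{eq:first}
D(\delta)\gtrsim L .
\end{equation}

Next take $y=20\delta g/\sqrt m$, with an independent $g\sim N_m(0,I)$. Given $\zeta$, the \emph{rows} of $y\zeta^T+Z$ are independent $N_p(0,I+400\delta^2\zeta\zeta^T/m)$. Hence $\E(P_y\bar\phi)\le\alpha$. The Chernoff and Markov inequalities give $\Pr(10\delta\le|y|\le100\delta)\ge0.4$. The direction $u=y/|y|$ is independent of $|y|$, and $1-(u^T\iota)^2$ has the law of $B$.

Apply \eqref{eq:change} with $r=|y|$ and $P=P_y$, and write $D_1=D(100\delta)$. Restricting to $B\le d/(d+D_1)$ and using Lemma~\ref{lem:student}, we get
\[
\alpha\ge\tfrac1{15}\,\E e^{-1.25D_1B}\ge\tfrac1{15}\,e^{-1.25d}\,2^{-d}(1+D_1/d)^{-d/2}.
\]
Thus $1+D_1/d\ge\alpha^{-2/d}/K$, where $K=(30e^{1.25})^2$. If $\alpha^{-2/d}\ge2K$, this gives $D_1\ge\tau^2/(2K)$. Otherwise $\tau^2\le4KL$, and \eqref{eq:first} applies. In both cases $D(\delta)\gtrsim t_\alpha^2$. Since $D(\delta)\le\min(\delta^4/p,\delta^2)$, we conclude that $\delta^2\gtrsim t_\alpha\sqrt p+t_\alpha^2$.

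\emph{Upper bound.} Write $U=(U_1,(1-U_1^2)^{1/2}v)$, where $v$ is uniform on the unit sphere of $\real^d$. The variable $T=\sqrt d\,U_1/(1-U_1^2)^{1/2}$ has Student's law, and
\begin{equation}\label{eq:expand}
|X^TU|^2\ge|x|^2\quad\Longleftrightarrow\quad|W^Tv|^2+2Td^{-1/2}v^TWx\ge|x|^2 .
\end{equation}
Put $r=\sqrt p+\sqrt{2\log(18/\alpha)}$. Since $W^Tv\sim N_p(0,I)$, Gaussian concentration gives $\Pr(|W^Tv|>r)\le\alpha/18$. By the Markov and Chebyshev inequalities, each of the following events has probability at least $8/9$:
\begin{gather*}
\Pr(|W^Tv|>r\mid W)<\alpha/2,\qquad |Wx|\le3\sqrt d\,|x|,\\
|x|^2\ge p+|\nu|^2-3\sqrt{2p+4|\nu|^2}.
\end{gather*}
Lemma~\ref{lem:student} gives $(r+6t_{\alpha/2})^2-p\lesssim t_\alpha\sqrt p+t_\alpha^2$. So if $|\nu|^2\ge c_2(t_\alpha\sqrt p+t_\alpha^2)$ with a large universal $c_2$, the third event implies $|x|>r+6t_{\alpha/2}$.

On all three events, \eqref{eq:expand} fails whenever $|W^Tv|\le r$ and $|T|\le t_{\alpha/2}$, because $r^2+6t_{\alpha/2}|x|<|x|^2$. Its conditional probability given $X$ is then less than $\alpha$, so $\phi^\circ(X)=0$. Hence $\E\phi^\circ(X)\le1/3$, and \eqref{eq:limit} completes the proof.
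\end{proof}

\subsection{Optimal exponent}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
We may assume $\mathcal E>0$. Let $q$ be the left side of \eqref{eq:tradeoff}, and apply Lemma~\ref{lem:reduction} to a subsequence attaining it. Fix a unit vector $w\in\real^p$ and an independent $g\sim N_m(0,I)$. Taking $\Theta=s^2ww^T$ gives
\[
q\le\E\phi(sgw^T+Z)\qquad\text{for all }s>0 .
\]
Let $0<\gamma<\min(\mathcal E,1)$, so that $\beta(\delta)\le\Phi(-\sqrt\gamma\,\delta)$ for large $\delta$, where $\Phi$ is the standard normal distribution function. Condition on $g$, and put
\[
B=1-\frac{(\iota^Tg)^2}{|g|^2},\qquad \nu=\frac{s|g|^2}{\iota^Tg}\,w .
\]
Then $\|sgw^T-\iota\nu^T\|_F^2=|\nu|^2-s^2|g|^2=B|\nu|^2$. For large $s$, Lemma~\ref{lem:reduction}(ii) and the Neyman--Pearson lemma for a Gaussian shift give
\[
\E\{\phi(sgw^T+Z)\mid g\}\le\Phi\{(\sqrt B-\sqrt\gamma)|\nu|\}.
\]
This tends to zero on $\{B<\gamma\}$. Dominated convergence yields $q\le\Pr(B\ge\gamma)$, and increasing $\gamma$ proves \eqref{eq:tradeoff}. For an honest sequence $q\ge1-\alpha$, so $\mathcal E\le\gamma_1=d/(d+t_\alpha^2)$.

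The rotation region is honest, so it remains to show $\mathcal E^\circ\ge\gamma_1$. If $\phi^\circ(X)=1$, then \eqref{eq:psi} gives $\sqrt{\gamma_1}\,|x|\le\sqrt{1-\gamma_1}\,\|W\|_F$. By the Cauchy--Schwarz inequality,
\[
\sqrt{\gamma_1}\,|\nu|\le\sqrt{\gamma_1}\,|x-\nu|+\sqrt{1-\gamma_1}\,\|W\|_F\le\|Z\|_F .
\]
Thus \eqref{eq:limit} gives $\beta^\circ(\delta)\le\Pr(\chi^2_{mp}\ge\gamma_1\delta^2)$, as required.
\end{proof}

\subsection{Optimality among exact regions}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:reduction}, $\E\phi(Z(I+\Theta)^{1/2})=1-\alpha$ for all $\Theta\succeq0$. Writing $K=I-(I+\Theta)^{-1}$, we obtain
\[
\E\left[\{\phi(Z)-(1-\alpha)\}\,e^{\tr(KZ^TZ)/2}\right]=0\qquad\text{for all }0\prec K\prec I .
\]
These $K$ form an open set of symmetric matrices. Uniqueness of Laplace transforms gives $\E\{\phi(Z)\mid Z^TZ\}=1-\alpha$. Rotation gives the same identity for $\phi^\circ$.

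Average the likelihood ratio of $\iota\nu^T+Z$ to $Z$ uniformly over $|\nu|=r$. The result is $\Lambda(|Z^T\iota|^2)$, where $\Lambda(s)=e^{-r^2/2}\E\cosh(r\sqrt s\,v_1)$ and $v$ is uniform on the unit sphere of $\real^p$. Since $\Lambda$ is increasing,
\[
\{\phi(Z)-\phi^\circ(Z)\}\left\{\Lambda(|Z^T\iota|^2)-\Lambda(\psi(ZZ^T))\right\}\ge0 .
\]
The variable $\Lambda(\psi(ZZ^T))$ is integrable. It is a function of $Z^TZ$, because $\psi$ depends only on eigenvalues, so its product with $\phi-\phi^\circ$ has mean zero. Hence the average of $\E\phi(\iota\nu^T+Z)$ over $|\nu|=r$ is at least that of $\E\phi^\circ(\iota\nu^T+Z)$. The latter is constant on this sphere. For $r\ge\delta$ the former is at most $\beta(\delta)$, and \eqref{eq:limit} finishes the proof.
\end{proof}

\subsection{Underestimation and mean squared error}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
\emph{Lower bound.} Use \eqref{eq:slow} with $\Theta=u\in[0,1)$. A translation-invariant estimator depends only on the $mn-1$ contrasts of the output, which form a centered Gaussian vector. Let $1+u_j$ be the eigenvalues of its perturbed covariance relative to its original covariance. When all $|u_j|<1$, the likelihood ratio has second moment $\prod_j(1-u_j^2)^{-1/2}$ under the original law.

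As $\rho\to1$, the $d$ values $u_j$ belonging to the contrasts of the $\tilde\mu_k$ tend to $u$, and the rest tend to zero. The perturbed value of $V_n$ tends to $V_n+uS_n$. The guarantee and the Cauchy--Schwarz inequality therefore give
\[
\kappa(V_n+uS_n)-\Sigma\le\{\E(\hat\sigma_n^2-\Sigma)^2\}^{1/2}(1-u^2)^{-d/4}.
\]
Let $n\to\infty$ and maximize over $u$.

\emph{Attainment.} Let $Q\sim\chi_d^2/d$. We first construct positive functions $\eta$ such that
\begin{equation}\label{eq:eta}
\E\eta(sQ)\ge\kappa s\qquad\text{for all }s\ge0,
\end{equation}
and such that $\E\{\eta(Q)-1\}^2$ exceeds $\mathcal R_m(\kappa)$ by arbitrarily little. Since $\mathcal R_m(\kappa)\to0$ as $\kappa\downarrow1/2$, it suffices to treat $\kappa>1/2$.

A maximizer $u$ in the definition of $\mathcal R_m(\kappa)$ then lies in $(0,1)$. Put $A=\kappa(1+u)-1>0$. The first-order condition is $Adu/\{2(1-u^2)\}=\kappa$. Define
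\[
\eta_*(x)=1+A(1-u)^{d/2}\exp\left\{\frac{dux}{2(1+u)}\right\}.
\]
The chi-square moment generating function gives $\E\{\eta_*(Q)-1\}^2=A^2(1-u^2)^{d/2}=\mathcal R_m(\kappa)$. It also gives
\[
\E\eta_*(sQ)=1+A\left(\frac{1-u^2}{1+u-us}\right)^{d/2}\qquad\text{for }s<1+1/u,
\]
with an infinite expectation otherwise. This convex function of $s$ has value $\kappa(1+u)$ and slope $\kappa$ at $s=1+u$. It therefore satisfies \eqref{eq:eta}.

For $\epsilon>0$ and $K\ge2$, put $\eta(x)=\epsilon+\min\{\eta_*(x),K(1+x)\}$. Choose $s_0>0$ with $\eta_*(x)\ge2x-s_0$ for all $x\ge0$. Then \eqref{eq:eta} holds for $s\ge s_0$. On $[0,s_0]$, the continuous functions $\E\eta(sQ)$ increase with $K$ to a limit of at least $\kappa s+\epsilon$. By compactness, \eqref{eq:eta} holds everywhere for some finite $K$. As $1\le\eta\le\eta_*+\epsilon$, these functions have the required mean squared error when $\epsilon$ is small. Each is locally Lipschitz and eventually affine, so $(v,w)\mapsto v\eta(w/v)$ is Lipschitz on $(0,\infty)\times[0,\infty)$. Call its Lipschitz constant $L_\eta$.

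Let $\tilde\sigma^2$ be $m$ times the batch means estimator of the averaged series $m^{-1}\sum_kY_{k,t}$. It is almost surely positive and has the law of a single-chain batch means estimator. By Gaussianity it is independent of $\hat\Sigma_N$, and $Q=\hat\Sigma_N/V_n$ has law $\chi_d^2/d$. Set
\[
\hat\sigma_n^2=\tilde\sigma^2\,\eta(\hat\Sigma_N/\tilde\sigma^2).
\]
Conditioning on $\tilde\sigma^2$ and using \eqref{eq:eta} gives $\E\hat\sigma_n^2\ge\kappa V_n$. By \eqref{eq:bm}, at each model,
\[
\left[\E\{\hat\sigma_n^2-\Sigma\,\eta(Q)\}^2\right]^{1/2}\le L_\eta\,O(a_n^{-1/2}+b_n^{-1}),
\]
where the implied constant does not depend on $\eta$. Choose $\eta_j$ satisfying \eqref{eq:eta} with $\E\{\eta_j(Q)-1\}^2\le\mathcal R_m(\kappa)+1/j$. Use $\eta=\eta_{j_n}$, where $j_n\to\infty$ so slowly that $L_{\eta_{j_n}}(a_n^{-1/2}+b_n^{-1})\to0$. This choice does not depend on the model. The relative mean squared error then has upper limit at most $\mathcal R_m(\kappa)$, and the lower bound gives convergence.
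\end{proof}

\begin{thebibliography}{99}
\bibitem[Agarwal and Vats(2022)]{agarwal} Agarwal, M. and Vats, D. (2022). Globally centered autocovariances in MCMC. \emph{Journal of Computational and Graphical Statistics}, 31.
\bibitem[Argon and Andrad\'ottir(2006)]{argon} Argon, N. T. and Andrad\'ottir, S. (2006). Replicated batch means for steady-state simulations. \emph{Naval Research Logistics}, 53.
\bibitem[Bakirov and Sz\'ekely(2006)]{bakirov} Bakirov, N. K. and Sz\'ekely, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. \emph{Journal of Mathematical Sciences}, 139.
\bibitem[Banerjee and Vats(2024)]{banerjee} Banerjee, A. and Vats, D. (2024). Efficient multivariate initial sequence estimators for MCMC. arXiv:2406.15874.
\bibitem[Baraud(2002)]{baraud} Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8.
\bibitem[Berg and Song(2023)]{berg} Berg, S. and Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. \emph{Annals of Statistics}, 51.
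\bibitem[Brown and Low(1996)]{brown} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24.
\bibitem[Dempster(1958)]{dempster} Dempster, A. P. (1958). A high dimensional two sample significance test. \emph{Annals of Mathematical Statistics}, 29.
\bibitem[Gupta and Vats(2020)]{gupta} Gupta, K. and Vats, D. (2020). Estimating Monte Carlo variance from multiple Markov chains. arXiv:2007.04229.
\bibitem[He and Lam(2024)]{he} He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.
\bibitem[Ibragimov and M\"uller(2010)]{ibragimov} Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics}, 28.
\bibitem[Langsrud(2005)]{langsrud} Langsrud, \O. (2005). Rotation tests. \emph{Statistics and Computing}, 15.
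\bibitem[L\"auter(1996)]{lauter} L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \emph{Biometrics}, 52.
\bibitem[Lehmann and Stein(1949)]{lehmann} Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics}, 20.
\bibitem[M\"uller(2007)]{muller} M\"uller, U. K. (2007). A theory of robust long-run variance estimation. \emph{Journal of Econometrics}, 141.
\bibitem[P\"otscher(2002)]{potscher} P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica}, 70.
\bibitem[Sz\'ekely and Bakirov(2003)]{szekely} Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probability Theory and Related Fields}, 126.
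\bibitem[Yamazato(1978)]{yamazato} Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Annals of Probability}, 6.
\bibitem[Yap(2026)]{yap} Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
\end{thebibliography}

\end{document}
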